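# Online Caching Networks: A Short Proof of the Adversarial Guarantee, and Its Limits

Claude

*Autonomous unpublished manuscript*

We give a short proof of the regret guarantee for DistributedTGOnline, the caching policy of Li, Si Salem, Neglia, and Ioannidis. The proof is a single recursion over colors. It uses no offline approximation theorem, and its approximation factor is independent of the network size. We also show that the published statement is false in its full generality: it fails if colors are never redrawn, and its learning rate is too large when many requests share a round. We prove it for the original policy under an explicit condition on the parameters, and for all parameter values after two small amendments to the policy.

Additional Key Words and Phrases: Cache Networks, Regret, Tabular Greedy, Random-Order Greedy

## 1 INTRODUCTION

We consider a network whose caches hold $n$ slots in total, each storing one item from a catalog $\mathcal C$. In each of $T$ rounds an adversary issues at most $\bar R$ requests, each costing at most $\bar L$ to serve. An allocation $A$ of items to slots saves an amount $f^t(A)$ in round $t$. A policy chooses $A^t$ before seeing that round's requests, and competes with $\mathrm{OPT}=\max_A\sum_t f^t(A)$.

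Li et al. [10] introduced DistributedTGOnline for this problem. Every slot carries one of $M$ random colors, redraws it after $K$ uses, and learns with rate $\epsilon$ what to store under each color. Their main result [10, Thm. 4.1] asserts that, with $\epsilon=\epsilon_0\triangleq\bar L^{-1}\sqrt{\log|\mathcal C|/T}$, for all $T\ge\log|\mathcal C|$ and all $K\ge1$,

$$\mathbb E\sum_{t=1}^T f^t(A^t)\ \ge\ \beta(n,M)\,\mathrm{OPT}-2\bar R\bar L\,nM\sqrt{T\log|\mathcal C|},\tag{1}$$

where $\beta(n,M)=1-(1-\frac1M)^M-\binom n2\frac1M$.

Our aim is a simple proof of (1). The assertion cannot be proved exactly as printed, because it has counterexamples. Our results are these:

- We bound the gain of the unmodified policy for all $\epsilon$, $K$, and $M$ by a four-line calculation (Theorem 4.1). The bound implies (1) whenever $\bar R\,(1+4n(K-1))\le 8M$. With the rate $\epsilon_0/\bar R$, the factor $\bar R$ drops out of this condition.
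- We show that neither $K$ nor $\bar R$ can be left unrestricted (Theorem 4.3 and Lemma 4.4). For $K\ge T$ the regret can be linear.
- We prove (1) for **all** $K$, $\bar R$, $M$, and $T$ when the rate is $\epsilon_0/\bar R$ and separate colors are used for learning and for storage (Theorem 5.1).

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 presents the policy, its guarantee, and the counterexamples. Section 5 gives the amended policy, and Section 6 concludes. Proofs are in the appendices; Appendix A contains the whole main proof.

## 2 RELATED WORK

The network model is due to Ioannidis and Yeh [8]. The policy of [10] is a distributed form of TGonline, by Streeter, Golovin, and Krause [13], which redraws colors in every round. The existing analysis [6, 13] first treats an offline algorithm, using a lemma on locally greedy maximization, a second submodular problem over rows of a table, and a bound on color collisions. It then transfers the result to a ground set of length-$T$ item sequences. Li et al. cite the offline theorem and repeat the transfer. Our proof needs none of these steps.

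We instead measure marginal gains at the *end* of a color class, so collisions need no separate treatment. This device comes from the analysis of accelerated continuous greedy by Badanidiyuru and Vondrák [1]. The resulting factor $1-(1+1/M)^{-M}$ also appears in the local search of Buchbinder and Feldman [3]. We apply the device directly to the allocations that the online policy plays.

Other algorithms attain $O(\sqrt T)$ regret against a $1-1/e$ fraction of the optimum, notably those of Harvey et al. [7] and Si Salem et al. [12]. Both round a fractional solution. Nikolaou and Terzi [11] give a short potential argument for cardinality constraints. These analyses do not apply to DistributedTGOnline.

Our main counterexample concerns the greedy algorithm for submodular welfare in random order. Korula et al. [9] showed that its ratio exceeds $1/2$, and Bei et al. [2] obtained $0.5119$ for a class that includes coverage valuations. Buchbinder et al. [4] showed that the ratio is below $1-1/e$ for general partition matroids, which prompted our counterexample. They left the welfare case open, and that is the case caching requires. Lemma B.2 settles it negatively; we know of no earlier resolution.

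## 3 MODEL

### 3.1 Notation

Let $[M]=\{1,\dots,M\}$ and $f(a\mid A)=f(A\cup\{a\})-f(A)$. We write $\mathbb 1(\cdot)$ for indicators and set $B=\bar R\bar L$. Logarithms are natural, and $|\mathcal C|\ge2$.

### 3.2 Caching Network

The $n$ slots are distributed over the nodes of a graph. An allocation is a set of pairs $(s,i)$, with at most one item $i$ for each slot $s$. A request $r=(i,p)$ consists of an item and a simple path $p$ ending at a designated server of $i$. Edges have costs $w_{uv}\ge0$, and each request path costs at most $\bar L$. The caching gain of $r$ is

$$f_r(A)=\sum_{k=1}^{|p|-1}w_{p_{k+1}p_k}\,\mathbb 1\big((s,i)\in A\text{ for some slot $s$ at }p_1,\dots,p_k\big).$$

### 3.3 Online Problem

As in [10], the adversary fixes an arbitrary sequence of request sets $\mathcal R^1,\dots,\mathcal R^T$ with $|\mathcal R^t|\le\bar R$. Let $f^t=\sum_{r\in\mathcal R^t}f_r$. Then $f^t(\emptyset)=0$ and $0\le f^t\le B$. Each indicator above is monotone and submodular, and hence so is $f^t$:

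$$f^t(a\mid A)\ge f^t(a\mid A')\ge0\qquad\text{whenever }A\subseteq A'.\tag{2}$$

A slot is *active* in round $t$ if it lies on the path of a request in $\mathcal R^t$. Inactive slots do not affect $f^t$.

## 4 DISTRIBUTED ONLINE ALGORITHM

### 4.1 Hedge Selector

A hedge selector keeps one weight per item, initially $1$, and samples from the distribution $q$ proportional to the weights. A reward vector $g\in[0,B]^{\mathcal C}$ multiplies the weight of each $i$ by $e^{\epsilon g(i)}$. For any $N$ reward vectors and any item $o$, the textbook bound [5, Thm. 2.2] is

$$\sum_{j=1}^N\big(g^j(o)-\langle q^j,g^j\rangle\big)\le\frac{\log|\mathcal C|}{\epsilon}+\frac{\epsilon B^2N}{8}.\tag{3}$$

Indeed, the logarithm of the total weight starts at $\log|\mathcal C|$ and ends at $\epsilon\sum_jg^j(o)$ or more. By Hoeffding's lemma, step $j$ raises it by at most $\epsilon\langle q^j,g^j\rangle+\epsilon^2B^2/8$.

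### 4.2 DistributedTGOnline and Its Guarantee

Slot $s$ has one selector for each color $m\in[M]$, with distribution $q^t_{s,m}$ at the start of round $t$. The active rounds of $s$ are split into consecutive *blocks* of $K$. In round $t$, each active slot $s$ acts as follows.

1. If a block begins, it draws a fresh uniform color. Let $m^t_s$ be its current color.
2. It stores an item $i^t_s$, drawn independently from $q^t_{s,m^t_s}$.
3. It feeds that selector the rewards $g^t_s(i)=f^t\big((s,i)\mid P^t_s\big)$. Here $P^t_s$ consists of the pairs $(u,i^t_u)$ of the active slots preceding $s$. Slots are sorted by color, with ties broken in a fixed order.

This is Algorithm 2 of [10], up to two changes of presentation. There, a slot makes its draws at the end of its previous active round, or at initialization. These draws affect nothing until the slot is next active, so we may defer them. Also, the rewards there are $f_r(P^t_s\cup\{(s,i)\})$, computed by control messages for each request $r$ through $s$. Their sum differs from $g^t_s(i)$ by a term independent of $i$, which does not change the selector's distribution.

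**Theorem 4.1.** *For any $\epsilon>0$ and $K,M,T\ge1$, let*

$$\alpha_M=1-\Big(1+\frac1M\Big)^{-M},\qquad\kappa=1+4n(K-1),\qquad\Lambda=\frac{nM\log|\mathcal C|}{\epsilon}+\frac{\kappa\,\epsilon B^2nT}{8}.$$

*Then DistributedTGOnline satisfies*

$$\mathbb E\sum_{t=1}^Tf^t(A^t)\ \ge\ \alpha_M\,(\mathrm{OPT}-\Lambda).$$

*If $n=1$, the same holds with $1$ in place of $\alpha_M$.*

The idea is to track $G_m$, the expected total gain of the slots with color at most $m$. Each slot has color $m$ with probability $1/M$, and then gains about as much as its optimal item would. Together, the optimal items would add at least $\mathrm{OPT}-G_m$. So, up to learning errors, $G_m-G_{m-1}\ge(\mathrm{OPT}-G_m)/M$. Appendix A gives the details.

**Corollary 4.2.** *Inequality (1) holds if $\epsilon=\epsilon_0$ and $\bar R\kappa\le8M$. It also holds if $\epsilon=\epsilon_0/\bar R$ and $\kappa\le8M$, a condition that is automatic for $K=1$.*

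*Proof.* In the two cases, $\Lambda/(n\bar L\sqrt{T\log|\mathcal C|})$ equals $M+\bar R^2\kappa/8$ and $\bar R(M+\kappa/8)$, respectively. Each is at most $2\bar RM$. For $n=1$, use $\beta\le1$. For $n\ge2$ we have $\alpha_M\ge\beta(n,M)$, because

$$\Big(\frac M{M+1}\Big)^M-\Big(\frac{M-1}M\Big)^M\le M\Big(\frac M{M+1}-\frac{M-1}M\Big)=\frac1{M+1}.\qquad\square$$

The theorem gives more than (1). Since $(1+1/M)^{M+1}\ge e$, we have $\alpha_M\ge1-\frac1e-\frac1{eM}$. Thus $\lceil1/\delta\rceil$ colors give the factor $1-1/e-\delta$, where [10] uses $\Theta(n^2/\delta)$. Moreover, the best choice of $\epsilon$ gives $\Lambda=nB\sqrt{\kappa MT\log|\mathcal C|/2}$, which is sublinear whenever $K=o(T)$.

### 4.3 Two Negative Results

The proof in [10] passes from its Eq. (42) to its Eq. (43) by averaging over the colors as if the selectors' outputs were independent of them. For $K>1$, however, the selectors have already been trained under the current colors. The gap cannot be closed for $K\ge T$, a setting that [10] explicitly allows and uses in its experiments.

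**Theorem 4.3.** *There are a network and a request set $\mathcal R$ such that the following holds for every sufficiently large $M$. If $\mathcal R^t=\mathcal R$ for all $t$, $K\ge T$, and $\epsilon T\to\infty$, then*

$$\limsup_{T\to\infty}\ \frac{\mathbb E\sum_tf^t(A^t)}{\mathrm{OPT}}\le0.62<0.63\le\beta(n,M).$$

*In particular, (1) fails for large $T$, with either rate $\epsilon_0$ or $\epsilon_0/\bar R$.*

The second defect is only one of scaling.

**Lemma 4.4.** *With $\epsilon=\epsilon_0$, inequality (1) can fail even for $n=M=K=1$.*

Both results are proved in Appendix B.

## 5 UPDATE COSTS

Li et al. take $K$ large so that stored items change rarely. This can be achieved without disturbing the selectors, by amending the policy as follows.

Run DistributedTGOnline *virtually*, with rate $\epsilon_0/\bar R$ and blocks of length one. Control messages refer to the virtual colors and items, and no content is moved for them. In addition, each slot $s$ keeps an independent uniform *storage color* $c^t_s$, redrawn after every $K$ active rounds. It physically stores a sample from $q^t_{s,c^t_s}$. As in [10], successive physical samples are coupled. Using private randomness, the slot changes its item with probability equal to the total variation distance between the old and new distributions.

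**Theorem 5.1.** *The amended policy satisfies (1) for all $K,\bar R,M,T\ge1$. In expectation, each slot replaces its item at most $\frac14\sqrt{T\log|\mathcal C|}+T/K$ times.*

Update costs are therefore $O(\sqrt T)$ when $K=\Omega(\sqrt T)$. The proof is in Appendix C.

## 6 CONCLUSION

The guarantee of DistributedTGOnline follows from one recursion, provided that a slot's color is nearly independent of what the other slots store. Permanent colors can destroy both this independence and the guarantee, while separate storage colors restore both. We have not determined whether the $\sqrt K$ factor in our tuned bound is necessary for the unmodified policy when $1\ll K\ll T$.

## A PROOF OF THEOREM 4.1

Fix an optimal allocation $O=\{(s,o_s)\}_s$ that fills every slot. Let $A^t_m$ consist of the pairs $(s,i^t_s)$ of the active slots with color at most $m$, and define

$$G_m=\sum_t\mathbb E f^t(A^t_m),\qquad h^t_{s,m}=f^t\big((s,o_s)\mid A^t_m\setminus\{(s,i^t_s)\}\big).$$

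Then $G_0=0$, and $G_M$ is the expected gain of the policy. Note that $h^t_{s,m}\in[0,B]$ depends only on the colors and items of the active slots *other than* $s$.

Let $\Lambda_1$ be the value of $\Lambda$ at $K=1$. Summing over the pairs $(t,s)$ with $s$ active in round $t$, we claim that

$$
\begin{aligned}
G_m-G_{m-1}&=\sum_{t,s}\mathbb E\big[\mathbb 1(m^t_s=m)\,g^t_s(i^t_s)\big]\\
&\overset{(a)}\ge\sum_{t,s}\mathbb E\big[\mathbb 1(m^t_s=m)\,h^t_{s,m}\big]-\frac{\Lambda_1}M\\
&\overset{(b)}\ge\frac1M\sum_{t,s}\mathbb E\,h^t_{s,m}-\frac\Lambda M\\
&\overset{(c)}\ge\frac{\mathrm{OPT}-\Lambda-G_m}M .
\end{aligned}
$$

The claim says that $V=\mathrm{OPT}-\Lambda$ satisfies $(1+\frac1M)(V-G_m)\le V-G_{m-1}$. Iterating gives $G_M\ge\alpha_MV$, which is the theorem. If $n=1$, then $\sum_{t,s}h^t_{s,m}=\mathrm{OPT}$, and summing the third line over $m$ gives $G_M\ge V$.

It remains to justify the claim. The equality is a telescoping sum over the slots of color $m$.

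**(a)** Given the past, the current colors, and the other slots' items, the vector $g^t_s$ is fixed and $i^t_s$ has law $q^t_{s,m^t_s}$. So we may replace $g^t_s(i^t_s)$ by $\langle q^t_{s,m},g^t_s\rangle$. Apply (3) with $o=o_s$ to each of the $n$ selectors of color $m$. Each is used at most $T/M$ times in expectation, so the total loss is at most $\Lambda_1/M$. Finally, if $m^t_s=m$ then $P^t_s\subseteq A^t_m\setminus\{(s,i^t_s)\}$, so $g^t_s(o_s)\ge h^t_{s,m}$ by (2).

**(b)** If $K=1$, the color $m^t_s$ is fresh and hence independent of $h^t_{s,m}$, so equality holds. The case $K>1$ is treated below.

**(c)** By (2), $\sum_sh^t_{s,m}\ge\sum_sf^t\big((s,o_s)\mid A^t_m\big)\ge f^t(O)-f^t(A^t_m)$.

**Step (b) for $K>1$.** We use the fact that selectors move slowly. For distributions $q'\propto q\,e^{\varphi}$ and functions $\varphi\in[0,a]$, $h\in[0,b]$,

$$|\mathbb E_{q'}h-\mathbb E_qh|\le ab/4.\tag{4}$$

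Indeed, under the distribution proportional to $q\,e^{\lambda\varphi}$, the mean of $h$ has $\lambda$-derivative $\operatorname{Cov}(h,\varphi)$. By Cauchy–Schwarz, this is at most $ab/4$ in absolute value.

Fix $(t,s)$, and let $\tau$ be the first round of the current block of $s$. Given the past and the current colors, let $H$ be the mean of $h^t_{s,m}$. This is an average over independent items with laws $q^t_{u,m^t_u}$, $u\ne s$. Let $H'$ be the same average under the older laws $q^\tau_{u,m^t_u}$. By (4), $|H-H'|\le n\epsilon B^2(t-\tau)/4$.

Now $H'$ is determined by the rounds before $\tau$ and the other slots' colors, so it is independent of $m^t_s$. Replacing $H$ by $H'$ and back gives

$$\mathbb E[h^t_{s,m}\mid m^t_s=m]\ \ge\ \mathbb E\,h^t_{s,m}-n\epsilon B^2(t-\tau)/2.$$

The blocks of $s$ span disjoint time intervals, and each has at most $K-1$ rounds after its first. So $\sum_t(t-\tau)\le(K-1)T$ for each slot. The loss in (b) is therefore at most $n^2\epsilon B^2(K-1)T/(2M)=(\Lambda-\Lambda_1)/M$. $\square$

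## B PROOFS OF THEOREM 4.3 AND LEMMA 4.4

Place each slot at its own node, and join these nodes pairwise by edges of cost zero. For an item $i$, a set of slots $U$, and a weight $w$, a *request* $(i,U,w)$ follows a path through $U$ and then an edge of cost $w$ to its own server, which has no slots. Its gain is $w$ if it is *covered*, meaning that some slot of $U$ stores $i$, and zero otherwise.

Given such requests and an order of the slots, *Greedy* gives each slot in turn an item of largest marginal gain. We first show that Greedy can do badly in a uniformly random order. We then show that the policy with permanent colors converges to Greedy.

### B.1 Auxiliary Lemma

Consider a *race* between a list of $a$ owners and a set of $b$ thieves, who arrive at independent $\mathrm{Exp}(1)$ times. An owner is *waiting* until it arrives or is robbed. Each arriving thief robs the first waiting owner on the list, if there is one.

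**Lemma B.1.** *If $b\to\infty$ and $a/b\to\lambda\in(0,\infty)$, the first time at which no owner is waiting tends to $\lambda$ in probability.*

*Proof.* Append infinitely many owners to the list; this does not affect the first $a$. A thief arriving at time $\theta$ scans onward from the last victim until it finds an owner whose arrival time exceeds $\theta$. Given the thieves' times, the scan lengths are independent geometric variables with means $e^\theta$.

Hence the number $J(u)$ of owners scanned by time $u$ is distributed as a sum of $b$ i.i.d. variables of mean $\int_0^ue^\theta e^{-\theta}d\theta=u$. So $J(u)/b\to u$ in probability. If $u>\lambda$, then with high probability $J(u)\ge a$, and no original owner is waiting at time $u$. If $u<u'<\lambda$, then with high probability $J(u)<J(u')\le a$, so an original owner is robbed after time $u$. $\square$

### B.2 Greedy in Random Order

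**Lemma B.2.** *There is a set of requests, with distinct subsets having distinct total weights, on which Greedy in uniformly random order obtains at most $0.615$ times the optimum in expectation.*

*Proof.* The items are $X_j,Y_j,Z_j$ for $j\in[k]$. The slots are the *players* $x_j,y_j,z_j$ for $j\in[k]$, together with $N$ *messengers* of each type $(i,j)\in[k]^2$. Let $\mathcal Y=\{y_1,\dots,y_k\}$ and $\mathcal Z=\{z_1,\dots,z_k\}$. The requests are as follows.

| Request | Item | Slots | Weight |
|---|---|---|---|
| main, for each $j$ | $X_j$ | $\{x_j\}\cup\mathcal Y\cup\mathcal Z$ | $1+j\eta$ |
| main, for each $j$ | $Y_j$ | $\{y_j\}\cup\mathcal Z$ | $1$ |
| main, for each $j$ | $Z_j$ | $\{z_j\}$ | $1$ |
| signal, for each messenger $c$ of type $(i,j)$ | $X_i$ | $\{c,y_j\}$ | $\eta^2$ |
| bonus, for each $j$ | $Y_j$ | $\mathcal Z$ and all messengers of types $(\cdot,j)$ | $\eta^3$ |

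Here $\eta>0$ is sufficiently small in terms of $k$ and $N$. Increase each weight by at most $\eta^4$ to make all subset sums distinct. Giving every player its own item shows that the optimum is at least $3k$.

Generate the order by independent $\mathrm{Exp}(1)$ arrival times. Comparing powers of $\eta$ shows that Greedy obeys four rules.

1. Player $x_j$ takes $X_j$ if its main request is uncovered.
2. While some main $X$-request is uncovered, a player in $\mathcal Y\cup\mathcal Z$ covers the one of largest index.
3. Once all main $X$-requests are covered, $y_j$ takes $Y_j$ if its main request is uncovered. A player in $\mathcal Z$ takes an item $Y_j$ whose main and bonus requests are both uncovered, if there is one. It chooses among these in a fixed order, set by the perturbation.
4. A messenger of type $(i,j)$ takes $X_i$, unless $y_j$ has already taken $X_i$. In that case it covers the bonus of $Y_j$, if that is still uncovered.

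Call $x_j$ or $y_j$ *robbed* if its main request is covered before it arrives, and *waiting* while it has neither arrived nor been robbed. By rule 1, the main request of $X_j$ is uncovered exactly when $x_j$ is waiting.

Let $E$ be the event that messengers of all types arrive between every two consecutive players. For fixed $k$, $\Pr(E)\to1$ as $N\to\infty$. On $E$, whenever a player in $\mathcal Z$ arrives, *both requests of $Y_j$ are uncovered exactly when $y_j$ is waiting*. Indeed, if $y_j$ is waiting, then no player in $\mathcal Z$ has taken $Y_j$, and by rule 4 no messenger has covered its bonus. If $y_j$ is not waiting, then either its main request is covered, or it took some $X_i$ and the bonus has since been covered.

On $E$, the players therefore run two consecutive races.

- In the first, the $2k$ players of $\mathcal Y\cup\mathcal Z$ rob the $k$ players $x_j$. By Lemma B.1, it ends at a time $\tau_1\to\frac12$ in probability as $k\to\infty$.
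- In the second, the remaining players of $\mathcal Z$ rob the remaining players of $\mathcal Y$. Both groups have size $(e^{-1/2}+o(1))k$ in probability. Since $\tau_1$ is a stopping time, their residual arrival times are independent $\mathrm{Exp}(1)$ variables. So this race ends at a time $\tau_2\to\frac12+1$.

Every player of $\mathcal Y$ arriving by $\tau_1$ commits a robbery, as does every player of $\mathcal Z$ arriving by $\tau_2$. The number $D$ of robberies in the two races, whose law depends only on $k$, thus satisfies

$$D/k\ \to\ (1-e^{-1/2})+(1-e^{-3/2})>1.17\qquad\text{in probability.}$$

A robbed player covers no new main request; for $y_j$, note that all main $X$-requests were covered before it was robbed. Every other player covers at most one, and messengers cover none. So on $E$, Greedy gains at most $3k-D+O(\eta)$, and it always gains at most $3k+O(\eta)$.

Choose $k$ so that $\mathbb ED\ge1.17k$, which gives $3k-\mathbb ED\le0.61\cdot3k$. Then take $N$ large, and finally $\eta$ small. $\square$

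Viewing items as bidders and slots as goods, this is a submodular welfare instance with weighted coverage valuations. It thus answers the question in [4, Sec. 1.1].

### B.3 Proof of Theorem 4.3

Issue the requests of Lemma B.2 in every round. Since $K\ge T$, the colors fix one order $s_1,\dots,s_n$ for the whole run. Condition on the colors. Let $Q_j$ be the set of requests covered by $s_1,\dots,s_j$ under Greedy. It is well defined, because two items can tie only at marginal gain zero. Let $Q^t_j$ be the corresponding set under the policy in round $t$.

We show by induction on $j$ that, for each $\xi\in(0,1]$,

$$\Pr\big(Q_j^{\lceil\xi T\rceil}\ne Q_j\big)\to0\qquad\text{as }T\to\infty.$$

This is trivial for $j=0$. Assume it for $j-1$. By bounded convergence, the expected number of rounds with $Q^t_{j-1}\ne Q_{j-1}$ is $o(T)$. In every other round, $s_j$ is fed exactly the marginal gains that Greedy sees.

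If these gains are all zero, then $Q^t_j=Q_j$ in those rounds. Otherwise, Greedy's item beats every other item by some fixed $\gamma>0$. By round $\lceil\xi T\rceil$ its cumulative reward leads by at least $\gamma\xi T/2$, with probability tending to one. Since $\epsilon T\to\infty$, slot $s_j$ then draws this item with probability tending to one. This completes the induction.

Taking $j=n$, the policy's expected gain per round converges to that of Greedy in the color order. With probability at least $1-\binom n2/M$ the colors are distinct, and conditionally on this the order is uniform. For large $M$, Lemma B.2 therefore bounds the limiting ratio by $0.62$, while $\beta(n,M)\to1-1/e>0.63$. Since $\mathrm{OPT}$ is linear in $T$, inequality (1) fails for large $T$. $\square$

### B.4 Proof of Lemma 4.4

Take one slot, two items, $M=K=\bar L=1$, and $T=\bar R=100$. Each round has $100$ requests of weight $1$. They are all for the first item in odd rounds, and all for the second in even rounds. Then $\mathrm{OPT}=5000$ and $\beta(1,1)=1$, so the right side of (1) is $5000-200\sqrt{100\log2}>3300$. The policy's expected gain is

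$$5000\Big(\frac12+\frac1{1+e^{100\epsilon_0}}\Big)<2502.\qquad\square$$

## C PROOF OF THEOREM 5.1

The storage colors are uniform, mutually independent, and independent of the virtual run. Given that run, the physical items in round $t$ are therefore independent, with laws $\frac1M\sum_mq^t_{s,m}$. Given the past, the virtual items of the active slots have this same joint law. The physical and virtual allocations thus have equal expected gains, and Corollary 4.2 with $K=1$ gives (1).

A slot redraws its storage color at most $T/K$ times. In any other round, applying (4) to indicator functions shows that its distribution moves by at most $\epsilon B/4$ in total variation. Summing over rounds gives at most $T/K+\epsilon BT/4=T/K+\frac14\sqrt{T\log|\mathcal C|}$ replacements in expectation. $\square$
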